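# The smallest skeleton of a diffusion path, with application to a finite entrance boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact algorithm represents a diffusion path by a finite skeleton, between whose points the path is filled in from a candidate process. I ask how few points a skeleton can have, whatever algorithm produced it. If the gaps are filled by unconditioned bridges, a skeleton exists exactly when the Girsanov potential is bounded above, and the familiar Poisson skeleton is then the unique smallest one. If the gaps may also be conditioned on their extrema, a greedy skeleton is within a factor of two of the smallest. Both comparisons concern the expected size given the path, and hold for almost every path. For a bridge started at distance $y$ from an entrance boundary of Bessel type, a Brownian or Bessel candidate of the wrong dimension needs of order $\log(1/y)$ points, with a constant that is explicit up to the factor two. At a boundary of dimension two it needs infinitely many on average.

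## 1. Introduction

A diffusion path is an infinite-dimensional object, yet it can often be drawn without error in finite time. The exact algorithms EA1–3 of Beskos and Roberts (2005) and Beskos et al. (2006, 2008) propose a path from a tractable *candidate* process and accept or reject it after inspecting finitely many points. They return a *skeleton*: a finite set of points, possibly with bounds on the path between them, from which the rest can be restored using the candidate alone.

Jenkins (2013), building on Schraiber et al. (2013), showed that the choice of candidate matters greatly near a finite entrance boundary. For a model of population growth, his Bessel candidate used fewer than seven skeleton points per accepted path. EA2 with a Brownian candidate used up to about two thousand, and ran out of memory once the starting point $y$ fell to $0.1$. The experiment does not tell us whether the fault lies with EA2 or with Brownian motion. To decide this we need to answer a question about the two laws themselves: given a target and a candidate, how small can a skeleton be?

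Consider for example a bridge of the Bessel process of dimension four, whose boundary behaviour is that of the growth model. It will turn out that no finite set of points, however chosen, cuts this path into Brownian bridges, even bridges conditioned to stay positive. If we may also condition each piece on its extrema, then for small $y$ the least expected number of points lies between $0.80\log(1/y)$ and $1.62\log(1/y)$. The skeleton returned by EA2 has infinite mean. So Brownian motion does carry an unavoidable penalty, but a far smaller one than the experiment suggests.

The closest earlier work constructs or analyses particular skeletons. Beskos et al. (2008) and Chen and Huang (2013) obtain them for unbounded drifts, Peluchetti and Roberts (2012) study the cost of the standard algorithms, and Jenkins and Spanò (2017) use Wright–Fisher candidates. Pollock et al. (2016) formalize skeletons and reduce their size by tightening the bounds adaptively, which is the nearest precursor of the greedy rule below. Wang et al. (2020) identify the law of the EA1 skeleton given the path. Blanchet et al. (2026) prove minimax bounds for a different problem, the work needed to sample at prescribed times over a class of bounded coefficients. I know of no earlier lower bound on the size of all skeletons of a given diffusion.

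Section 2 defines skeletons without reference to an algorithm, and Section 3 collects facts about the Bessel process. Section 4 proves the two optimality theorems. Section 5 evaluates the bounds near an entrance boundary, Section 6 gives two applications, and Section 7 describes what remains open.

## 2. Overview of skeletons

Let $\mathcal X$ be an open interval and let $\alpha,\beta\in C^1(\mathcal X)$. The target and the candidate solve, respectively,
$$dY_t=\alpha(Y_t)\,dt+dB_t,\qquad dY_t=\beta(Y_t)\,dt+dB_t,$$
and are killed if they leave $\mathcal X$. Write $\mathbb Q_{x\to z,t}$ and $\mathbb P_{x\to z,t}$ for their bridges from $x$ to $z$ in time $t$. By Girsanov's formula, both are equivalent to the Brownian bridge conditioned to stay in $\mathcal X$, and
$$\frac{d\mathbb Q_{x\to z,t}}{d\mathbb P_{x\to z,t}}(Y)\propto\exp\Big\{-\int_0^t\phi(Y_s)\,ds\Big\},\qquad \phi:=\tfrac12(\alpha^2+\alpha'-\beta^2-\beta').\tag{1}$$
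Up to an additive constant, the potential $\phi$ is the function $\widetilde\phi$ of Jenkins (2013). He assumes that it is bounded below, condition (B3), which makes rejection sampling possible, and bounded above, condition (B\*). I assume neither.

Throughout, $Y=(Y_t:0\le t\le T)$ is a target bridge whose endpoints have an arbitrary joint law on $\mathcal X^2$. This includes the unconditioned target when it does not explode. Put $f_t:=\phi(Y_t)$.

For a compact interval $I\subset(0,T)$, let $\mathcal G_I$ be the $\sigma$-field generated by the path off the interior of $I$, together with $\min_IY$ and $\max_IY$. Let $R_I$ be the kernel that redraws the path on $I$ from the candidate bridge, conditioned to have the same endpoints, minimum and maximum.

**Definition 1.** Let $S$ be an a.s. finite random subset of $(0,T)$, defined jointly with $Y$.

(a) $S$ is a *plain skeleton* if, given $S$ and the values of $Y$ on $S\cup\{0,T\}$, the pieces of $Y$ between consecutive points are independent candidate bridges.

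(b) $S$ is a *layered skeleton* if, for every compact interval $I\subset(0,T)$, on the event $\{S\cap I=\emptyset\}$ the conditional law of $Y$ given $S$ and $\mathcal G_I$ is $R_I$.

Part (b) is a Gibbs property. It says that, away from the skeleton, the path differs from a candidate path only through its extrema. By the Markov property of bridges, every plain skeleton is layered. The next lemma gives a convenient test for (b).

**Lemma 2.** *Let $\Xi$ be a random element that includes $Y_0$ and $Y_T$. Suppose that, given $\Xi$, the path has density $w(\Xi,Y)$ with respect to the candidate bridge, and that $S=S(\Xi,Y)$ is a.s. finite. Suppose also that, whenever $w>0$ and $S\cap I=\emptyset$, neither $w$ nor $S$ changes if the path on $I$ is replaced by another with the same endpoints and extrema. Then $S$ is a layered skeleton.*

*Proof.* Fix $\Xi$. For bounded $g$, the function $F=w\,g(S)\mathbb 1\{S\cap I=\emptyset\}$ is invariant under these replacements. In particular we may replace the path on $I$ by the polygon that visits its initial value, minimum, maximum and final value at equally spaced times. Hence $F$ is $\mathcal G_I$-measurable. Under the candidate bridge $\mathbb P$, the kernel $R_I$ is conditional expectation given $\mathcal G_I$, so $\int FH\,d\mathbb P=\int F\,R_IH\,d\mathbb P$ for all bounded $H$. Averaging over $\Xi$ gives (b). ∎

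The lemma covers any sampler that sees its candidate only through finitely many values and through the extrema between them. Examples are EA2, with the time of the minimum included in $S$, EA3, and the adaptive algorithm of Pollock et al. (2016). Information about extrema is not counted in $|S|$, which only strengthens the lower bounds.

## 3. The Bessel process

Let $\mathbb B^\nu_y$ be the law of the Bessel process of index $\nu\ge0$, or dimension $\delta=2\nu+2$, started at $y>0$. Its drift is $(\nu+\frac12)/x$, its scale measure is $x^{-2\nu-1}dx$, and its speed measure is $2x^{2\nu+1}dx$. Brownian motion killed at zero has the same bridges as the process of index $\frac12$. Unless otherwise attributed, the facts below are in Revuz and Yor (1999, Chapter XI) or Borodin and Salminen (2002).

Put $C_t:=\int_0^tY_s^{-2}ds$. For $\mu,\nu\ge0$, on paths up to time $t$,
$$\frac{d\mathbb B_y^\nu}{d\mathbb B_y^\mu}=\Big(\frac{Y_t}{y}\Big)^{\nu-\mu}\exp\Big\{-\frac{\nu^2-\mu^2}{2}C_t\Big\}.\tag{2}$$

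Under $\mathbb B_1^\nu$ we have $C_\infty=\infty$ and $\log Y_t=W(C_t)+\nu C_t$ for a Brownian motion $W$. For $\nu>0$ this gives
$$\frac{C_t}{\log t}\to\frac1{2\nu}\quad\text{a.s. as }t\to\infty,\qquad \mathbb E\,C_t\le\frac{\log(1+\delta t)}{2\nu}.\tag{3}$$
The limit follows from $t=\int_0^{C_t}e^{2(W(s)+\nu s)}ds$. The inequality follows from optional stopping, Jensen's inequality and the martingale $Y_t^2-\delta t$.

The transition density with respect to the speed measure is
$$p_t(x,z)=\frac{(xz)^{-\nu}}{2t}\exp\Big\{-\frac{x^2+z^2}{2t}\Big\}I_\nu\Big(\frac{xz}t\Big).$$
It is symmetric, is bounded for each fixed $t$, and extends to a positive continuous function of $t>0$ and $x,z\ge0$. Up to a stopping time $\sigma\le T/2$, the bridge from $y$ to $z$ in time $T$ has density
$$p_{T-\sigma}(Y_\sigma,z)\big/p_T(y,z)\tag{4}$$
with respect to $\mathbb B_y^\nu$. Its time reversal is the bridge from $z$ to $y$.

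Finally, let $H_w$ be the hitting time of $w$, with (possibly defective) density $h_{x,w}$ under $\mathbb B^\mu_x$. Let $M_t$ denote either the running maximum or the running minimum. Csáki et al. (1987) show that
$$\mathbb B^\mu_y(M_t\in dw,\ Y_t\in dx)=(h_{y,w}*h_{x,w})(t)\,w^{-2\mu-1}dw\;2x^{2\mu+1}dx,\tag{5}$$
for $w>x\vee y$ or $w<x\wedge y$ respectively. For $\omega>0$,
$$\int_0^\infty e^{-\omega^2t/2}h_{x,w}(t)\,dt=\Big(\frac xw\Big)^{-\mu}\frac{K_\mu(\omega x)}{K_\mu(\omega w)},\qquad x>w,\tag{6}$$
$$\int_0^\infty e^{\omega^2t/2}h_{x,w}(t)\,dt=\Big(\frac xw\Big)^{-\mu}\frac{J_\mu(\omega x)}{J_\mu(\omega w)},\qquad x<w,\quad\omega w<j_\mu.\tag{7}$$
Here $j_\mu>\mu$ is the first positive zero of $J_\mu$. Equation (7) is the usual Laplace transform, continued analytically up to its first pole.

## 4. The smallest skeleton

### 4.1. The probability of a gap

Define the *defect* of a time interval by
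$$D(a,b):=\int_a^b\Big(\max_{[a,b]}f-f_t\Big)dt.$$
It is continuous in $(a,b)$ and increases with the interval.

All the lower bounds come from one observation. Inside a gap, a skeleton cannot distinguish the actual path from one that spends nearly all its time where $\phi$ is largest. By (1), the second path has relative weight close to $e^{-D}$, so at most this fraction of the weight of the first can be represented using the gap.

**Lemma 3.** *Let $r:=\sup_{\mathcal X}\phi\le\infty$.*

*(a) If $S$ is plain and $I$ is a finite union of disjoint compact intervals in $(0,T)$, then*
$$\Pr(S\cap I=\emptyset\mid Y)=g_I\exp\Big\{\int_If_t\,dt\Big\}\quad\text{a.s.},$$
*where $g_I$ depends only on the path off the interior of $I$, and $g_I\le e^{-r|I|}$.*

*(b) If $S$ is layered then, almost surely, for all $0\le a<b\le T$,*
$$\Pr\big(S\cap(a,b)=\emptyset\mid Y\big)\le e^{-D(a,b)}.\tag{8}$$

*Proof.* In case (b), take a compact interval $I\subset(0,T)$ and put $(\mathcal G,R)=(\mathcal G_I,R_I)$. In case (a), let $\mathcal G$ be generated by the path off the interior of $I$, and let $R$ redraw the components of $I$ as independent candidate bridges. In both cases, on $\{S\cap I=\emptyset\}$ the law of $Y$ given $S$ and $\mathcal G$ is $R$.

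By (1) and the Markov property, the law of $Y$ given $\mathcal G$ alone has density $Z^{-1}e^{-\int_If}$ with respect to $R$, where $Z\in(0,\infty)$ is $\mathcal G$-measurable. Put $v:=\Pr(S\cap I=\emptyset\mid Y)$. For every nonnegative functional $H$ of the path,
$$\mathbb E[vH\mid\mathcal G]=\mathbb E[v\mid\mathcal G]\,RH=\mathbb E[v\mid\mathcal G]\;\mathbb E\big[Ze^{\int_If}H\mid\mathcal G\big].$$
Hence $v=g_Ie^{\int_If}$ with $g_I=Z\,\mathbb E[v\mid\mathcal G]$. Since $v\le1$, we get $g_I\le e^{-\rho}$, where $\rho$ is the conditional essential supremum of $\int_If$ given $\mathcal G$.

In case (a), $\rho=r|I|$, because a Brownian bridge has full support among continuous paths with its endpoints.

In case (b), I claim that $\rho=|I|\max_If$. By equivalence of measures, it suffices to consider a Brownian bridge from $x$ to $z$ on $I=[s,t]$, with extrema $m$ and $M$. Take an open interval $U$ with rational endpoints and a rational $\varepsilon\in(0,|I|/2)$, and let
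$$A:=\{Y_u\in U\text{ for all }u\in[s+\varepsilon,t-\varepsilon]\}.$$
Let $V\supset\overline U\cup\{x,z\}$ be another open interval with rational endpoints. With positive probability, $A$ occurs and the path stays in $V$ during $[s+\varepsilon,t]$. Condition on such a path over $[s+\varepsilon,t]$.

The extrema of the remaining bridge on $[s,s+\varepsilon]$ have a joint density. By its classical series expansion, this density is real analytic, and hence almost everywhere positive, on the quadrant where it is supported. When these extrema lie on opposite sides of $V$, they equal $m$ and $M$. So $\Pr(A\mid m,M)>0$ for almost every $m<\inf V$ and $M>\sup V$. Varying $V$, we find that $\Pr(A\mid m,M)>0$ a.s. on $\{\overline U\subset(m,M)\}$.

On $A$ we have $\int_If\ge(|I|-2\varepsilon)\inf_U\phi+2\varepsilon\min_{[m,M]}\phi$. Varying $U$ and $\varepsilon$ proves the claim, since $\phi$ is continuous.

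Thus $v\le e^{-D(s,t)}$. For a regular conditional law of $S$ given $Y$, this holds simultaneously for all rational $s$ and $t$. Letting $[s,t]$ increase to $(a,b)$ gives (8). ∎

### 4.2. Plain skeletons

**Theorem 4.** *A plain skeleton exists if and only if $r=\sup\phi<\infty$. In that case put $\Lambda(dt):=(r-f_t)\,dt$, and let $S^\circ$ be, given $Y$, a Poisson process with mean measure $\Lambda$.*

*(i) $S^\circ$ is a plain skeleton.*

*(ii) Every plain skeleton $S$ satisfies, almost surely, for all open intervals $A\subset(0,T)$ and all $\zeta\in[0,1]$,*
$$\mathbb E\big[\zeta^{|S\cap A|}\mid Y\big]\le e^{-(1-\zeta)\Lambda(A)},\qquad\mathbb E\big[\,|S\cap A|\mid Y\big]\ge\Lambda(A).$$

*(iii) If $S$ is plain and $\mathbb E[\,|S|\mid Y]=\Lambda(0,T)$ a.s., then $(Y,S)$ has the same law as $(Y,S^\circ)$.*

*Proof.* If $r=\infty$, Lemma 3(a) shows that a plain skeleton meets every rational interval, so it cannot be finite. Now let $r<\infty$.

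(i) Given the endpoints, the joint law of $Y$ and $S^\circ=\{t_1<\dots<t_n\}$ is proportional to
$$e^{-\int_0^Tf}\,\mathbb P(dY)\;e^{-\int_0^T(r-f)}\prod_{i=1}^n(r-f_{t_i})\,dt_i=e^{-rT}\,\mathbb P(dY)\prod_{i=1}^n\big(r-\phi(Y_{t_i})\big)\,dt_i.$$
The weight involves the path only at the times $t_i$, so the pieces between them are independent candidate bridges.

(ii) By Lemma 3(a) and approximation from inside, almost surely $\Pr(S\cap I=\emptyset\mid Y)\le e^{-\Lambda(I)}$ for all finite unions $I$ of open intervals. Divide $A$ into open cells $A_1,\dots,A_n$ of equal length, and select each cell independently with probability $1-\zeta$. Given $S$, all selected cells are empty with probability at least $\zeta^{|S\cap A|}$. Conditioning instead on the selection gives
$$\mathbb E\big[\zeta^{|S\cap A|}\mid Y\big]\le\prod_{j=1}^n\Big(\zeta+(1-\zeta)e^{-\Lambda(A_j)}\Big)\longrightarrow e^{-(1-\zeta)\Lambda(A)}.$$
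To obtain the bound on the mean, subtract both sides from one, divide by $1-\zeta$, and let $\zeta\uparrow1$.

(iii) By (ii), the conditional mean measure of $S$ dominates $\Lambda$. The total masses agree, so the measures agree. For $I$ as in Lemma 3(a), Markov's inequality then gives
$$1-\Lambda(I)\le\Pr(S\cap I=\emptyset\mid Y)=g_Ie^{r|I|}e^{-\Lambda(I)}.$$
Given the path off the interior of $I$, the factor $g_I$ is constant and $\Lambda(I)$ has essential infimum zero. Therefore $g_Ie^{r|I|}\ge1$. Lemma 3(a) gives the reverse inequality, so $\Pr(S\cap I=\emptyset\mid Y)=e^{-\Lambda(I)}$. This holds simultaneously for all $I$ with rational endpoints, and then for all $I$ by continuity. A simple point process with these void probabilities is Poisson, by Rényi's theorem (Kingman, 1993, §3.4). ∎

When $\phi$ is bounded, $S^\circ$ is the skeleton returned by EA1 or Bessel-EA1, and (i) is known (Beskos et al., 2008; Wang et al., 2020, Corollary 3.2). The rest of the theorem shows that this output cannot be improved, and that (B\*) cannot be weakened at all if the gaps are to be filled by Bessel bridges.

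The two bounds on $\phi$ therefore have separate roles: the lower bound permits rejection sampling, and the upper bound permits a plain skeleton. For a Bessel target of index $\nu$ and a Bessel candidate of index $\mu$ we have $\phi(x)=(\nu^2-\mu^2)/(2x^2)$. The density (1) is then bounded exactly when $\mu\le\nu$, and a plain skeleton exists exactly when $\mu\ge\nu$.

### 4.3. Layered skeletons

The exact algorithm accepts a path when a planar Poisson process $\Phi$ lies above the graph of $f$. The idea is to keep the fewest points needed to certify this event. Call an interval $(a,b)$ *clear* if
$$u\ge\max_{[a,b]}f\qquad\text{for every }(\chi,u)\in\Phi\text{ with }a<\chi<b.$$
Subintervals and increasing unions of clear intervals are clear.

**Greedy skeleton**

1. Given $Y$, let $\Phi$ be a Poisson process of unit rate on $\{(t,u):0<t<T,\ u\ge f_t\}$.
2. Put $\tau_0=0$ and $\tau_{i+1}=\max\{b\in[\tau_i,T]:(\tau_i,b)\text{ is clear}\}$.
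3. Return $S^*=\{\tau_i:0<\tau_i<T\}$.

Let $N(a,b)$ be the least number of cuts that divide $(a,b)$ into clear intervals. It is finite, because we may cut at the times of the finitely many points of $\Phi$ below $\max_{[0,T]}f$. If $c_1<c_2<\cdots$ is any such set of cuts of $(0,T)$, followed by $T$, then induction gives $\tau_i\ge c_i$. Hence $|S^*|=N(0,T)$. Also, for $0<t<T$,
$$N(0,t)\le N(0,T)\le N(0,t)+N(t,T)+1.\tag{9}$$

The main result holds for every target and candidate of Section 2.

**Theorem 5.** *$S^*$ is a layered skeleton, and every layered skeleton $S$ satisfies*
$$\mathbb E\big[\,|S|\mid Y\big]\ \ge\ \tfrac12\,\mathbb E\big[\,|S^*|\mid Y\big]\qquad\text{a.s.}$$

*Proof.* Fix the endpoints, and let $\Gamma:=\{u\ge f_\chi\text{ for all }(\chi,u)\in\Phi\}$. Let $\mathbb L_\ell$ be the law of a Poisson process of unit rate on $(0,T)\times(-\ell,\infty)$. If $\min f>-\ell$, then $\mathbb L_\ell(\Gamma)=e^{-\ell T-\int f}$, and $\mathbb L_\ell(\cdot\mid\Gamma)$ is the law in Step 1. So by (1), on $\{\min f>-\ell\}$ the joint law of $(Y,\Phi)$ is
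$$Z^{-1}\,\mathbb 1_\Gamma\;\mathbb P(dY)\;e^{\ell T}\mathbb L_\ell(d\Phi),$$
with $Z$ independent of $\ell$. The measures $e^{\ell T}\mathbb L_\ell$ are the restrictions of a single $\sigma$-finite measure to the configurations with no point below $-\ell$. Letting $\ell\to\infty$, we find that, given $\Phi$, the path is a candidate bridge conditioned on $\Gamma$.

We now apply Lemma 2, with $\Xi$ consisting of $\Phi$ and the endpoints. Suppose $I\subset(\tau_i,\tau_{i+1})$, and replace the path on $I$ by another with the same endpoints and extrema. This does not change whether an interval is clear if that interval contains $I$ or is disjoint from it. Such intervals determine all the $\tau_j$, so $S^*$ is unchanged. Points of $\Phi$ over a clear interval automatically lie above the graph, so $\Gamma$ needs checking only at the times in $S^*$. Thus $\Gamma$ is also unchanged, and $S^*$ is layered.

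For the inequality, fix a path $Y$ for which (8) holds. Draw $S$ from its conditional law given $Y$, independently of $\Phi$. Each $\tau_i$ is a stopping time for $\Phi$ when its points are revealed in time order. So, given $\tau_i=a<T$,
$$\Pr(\tau_{i+1}\ge b)=\Pr\big((a,b)\text{ is clear}\big)=e^{-D(a,b)},\qquad a<b\le T.$$
Since $D(a,\cdot)$ is continuous and nondecreasing, $D(a,\tau_{i+1})$ has the law of $\mathcal E\wedge d$, where $\mathcal E$ is standard exponential and $d:=D(a,T)$. By (8) and independence, still given $\tau_i=a$,
$$\Pr\big(S\cap(\tau_i,\tau_{i+1})\ne\emptyset\big)\ge\mathbb E\big[1-e^{-\mathcal E\wedge d}\big]=\frac{1-e^{-2d}}2\ge\frac{1-e^{-d}}2=\frac12\Pr(\tau_{i+1}<T).$$
The intervals $(\tau_i,\tau_{i+1})$ are disjoint, so summing over $i\ge0$ completes the proof. ∎

The gaps of $S^*$ are of a familiar kind. Given $\Phi$, the $\tau_i$ are stopping times of $Y$, and $\Gamma$ depends only on the pairs $(\tau_i,Y_{\tau_i})$. Given these as well, the pieces are therefore independent. Let $u^+$ be the least height of a point of $\Phi$ over the gap $(\tau_i,\tau_{i+1})$. There are three cases:

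- If a point $(\tau_{i+1},u^-)$ of $\Phi$ ends the gap, the piece is a candidate bridge conditioned on $u^-<\max f\le u^+$.
- If $\tau_{i+1}=T$, it is a candidate bridge conditioned on $\max f\le u^+$.
- Otherwise it is a candidate path conditioned to make its first exit from $\{\phi\le u^+\}$ at the given time and place.

## 5. A finite entrance boundary

Now let $\mathcal X=(0,\infty)$. Say that the target has *index* $\nu\ge0$, or dimension $\delta=2\nu+2$, if
$$\frac12(\alpha^2+\alpha')(x)-\frac{\nu^2-1/4}{2x^2}\quad\text{is bounded on }(0,\infty),\tag{10}$$
and let $\eta$ be the oscillation of this function. These are the boundedness conditions under which Bessel-EA1 applies.

Take a Bessel candidate of index $\mu\ge0$; the Brownian case is $\mu=\frac12$. Let $Y$ be the target bridge from $y$ to $z$, with $z>0$ and $T$ fixed, and define
$$n(y):=\inf\{\mathbb E|S|:S\text{ is a layered skeleton}\}.$$
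If $\mu=\nu$, Theorem 4 gives $n(y)\le\eta T$ for all $y$. For $\mu\ne\nu$, put $\kappa:=|\nu^2-\mu^2|^{1/2}$ and
$$k(u):=\begin{cases}\dfrac{K_\mu(\kappa u)}{K_\mu(\kappa)}\,\mathbb 1\{u>1\},&\mu<\nu,\\[2ex]\dfrac{J_\mu(\kappa u)}{J_\mu(\kappa)}\,\mathbb 1\{u<1\},&\mu>\nu,\end{cases}\qquad G(a):=\int_0^\infty u^{a-1}k(u)\,du.$$
Both $G(\nu)$ and $G(-\nu)$ are positive and finite. In the first case $k$ decays exponentially. In the second, $\kappa\le\mu<j_\mu$ and $k(u)=O(u^\mu)$ at zero.

**Theorem 6.** *Suppose that the target has index $\nu$ and the candidate has index $\mu\ne\nu$.*

*(i) If $\nu>0$, then $\mathbb E|S^*|\sim c\log(1/y)$ as $y\to0$, where*
$$c:=\frac1{2\nu\,G(\nu)\,G(-\nu)}.$$
*Consequently*
$$\frac c2\le\liminf_{y\to0}\frac{n(y)}{\log(1/y)}\le\limsup_{y\to0}\frac{n(y)}{\log(1/y)}\le c.$$

*(ii) If $\nu=0$, then $n(y)=\infty$ for every $y>0$.*

*Proof.* By Theorem 5 it suffices to study $\mathbb EN(0,T)$. Write the points of $\Phi$ as $(\chi,f_\chi+e)$. The pairs $(\chi,e)$ then form a Poisson process of unit rate on $(0,T)\times(0,\infty)$, independent of $Y$.

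*Step 1: removing the bounded part of the potential.* Let $\phi_0(x):=(\nu^2-\mu^2)/(2x^2)$, so that $\phi-\phi_0$ has oscillation $\eta$. The pairs $(\chi,e-\eta)$ with $e>\eta$ again form a Poisson process of unit rate, and we use them to define clear intervals for $\phi_0$. An interval that is clear for $\phi_0$, and contains no $\chi$ with $e\le\eta$, is clear for $\phi$. The expected number of pairs with $e\le\eta$ is $\eta T$.

The same argument applies with $\phi$ and $\phi_0$ exchanged. So replacing $\phi$ by $\phi_0$ in the definition of $N$ changes $\mathbb E[N(0,T)\mid Y]$ by at most $\eta T$. From now on, $f$, $D$, $\tau_i$ and $N$ are defined using $\phi_0$.

*Step 2: the mean length of a gap.* Let $Y$ have law $\mathbb B_1^\nu$, and run the greedy rule with no time horizon. Put $\theta:=\mathbb E\,C_{\tau_1}$. Since $\Pr(\tau_1\ge t\mid Y)=e^{-D(0,t)}$, equation (2) gives
$$\theta=\int_0^\infty\mathbb B^\nu_1\Big[Y_t^{-2}e^{-D(0,t)}\Big]dt=\int_0^\infty\mathbb B_1^\mu\Big[Y_t^{\nu-\mu-2}e^{-t\phi_0(M_t)}\Big]dt.$$
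Here $M_t$ is the running minimum if $\mu<\nu$, and the running maximum if $\mu>\nu$. By (6) or (7), with $\omega=\kappa/w$,
$$\int_0^\infty e^{-t\phi_0(w)}h_{x,w}(t)\,dt=(x/w)^{-\mu}k(x/w).$$
Inserting (5), and then substituting $u=x/w$ and $v=1/w$, we obtain
$$\theta=2\int_0^\infty\!\!\int_0^\infty x^{\nu-1}w^{-1}k(1/w)\,k(x/w)\,dx\,dw=2\,G(\nu)\,G(-\nu).$$
In particular $\tau_1<\infty$ a.s., since $C_\infty=\infty$.

*Step 3: renewal.* The scaling $(t,x,e)\mapsto(\lambda^2t,\lambda x,\lambda^{-2}e)$ preserves the Bessel dynamics, the Poisson intensity, the clock $C$ and the property of being clear. By the strong Markov property, under any $\mathbb B_y^\nu$ the increments $\xi_i:=C_{\tau_i}-C_{\tau_{i-1}}$ are therefore identically distributed with mean $\theta$, and $\xi_i$ is independent of the past at time $\tau_{i-1}$.

For a bounded stopping time $\sigma>0$ and $0<b\le\infty$, Wald's identity reads
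$$\mathbb E[\xi_1\wedge b]\,\big(\mathbb EN(0,\sigma)+1\big)=\mathbb E\sum_{i:\,\tau_{i-1}<\sigma}\xi_i\wedge b.$$
Taking $b=\infty$ and then $b<\infty$ gives
$$\frac{\mathbb E\,C_\sigma}\theta\le\mathbb EN(0,\sigma)+1\le\frac{\mathbb E\,C_\sigma+b}{\mathbb E[\xi_1\wedge b]}.\tag{11}$$

Let $\nu>0$. Under $\mathbb B_1^\nu$, the strong law and (3) give $N(0,t)/\log t\to1/(2\nu\theta)=c/2$ a.s. By (3) and (11), $\mathbb EN(0,t)$ is finite, and letting $t\to\infty$ and then $b\to\infty$ gives $\limsup\mathbb EN(0,t)/\log t\le c/2$. By Scheffé's lemma the convergence also holds in $L^1$. Scaling with $t=T/(2y^2)$ yields
$$\mathbb B_y^\nu\left|\frac{N(0,T/2)}{\log(1/y)}-c\right|\longrightarrow0\qquad\text{as }y\to0,\tag{12}$$
where the expectation includes the Poisson points.

*Step 4: the target bridge.* By (1) and (10), the density of the target bridge with respect to the Bessel bridge of index $\nu$ lies between $e^{-\eta T}$ and $e^{\eta T}$. By (4), its first half therefore has a density with respect to $\mathbb B_y^\nu$ that is bounded uniformly in $y\le1$. The same holds for its reversed second half with respect to $\mathbb B_z^\nu$.

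For $\nu>0$, it follows that (12) also holds for the target bridge. The least number of cuts is invariant under time reversal, so $\mathbb EN(T/2,T)$ stays bounded as $y\to0$. Part (i) now follows from (9).

For $\nu=0$, take $\sigma=H_{y+1}\wedge T/2$. Under $\mathbb B^0_y$, the path is the modulus of a planar Brownian motion. Its expected occupation density up to time $\sigma$ is bounded below near the origin, where $|x|^{-2}$ is not integrable. Hence $\mathbb E\,C_\sigma=\infty$, and (11) gives $\mathbb EN(0,\sigma)=\infty$. For this $\sigma$, the density (4) is bounded away from zero. So $\mathbb EN(0,T)=\infty$ for the target bridge too, which proves (ii). ∎

For a Brownian candidate, $\kappa=\frac12\sqrt{(\delta-1)|\delta-3|}$ and
$$G(a)=\begin{cases}\displaystyle\int_1^\infty u^{a-3/2}e^{-\kappa(u-1)}\,du,&\delta>3,\\[2ex]\displaystyle\int_0^1u^{a-3/2}\,\frac{\sin\kappa u}{\sin\kappa}\,du,&2\le\delta<3.\end{cases}\tag{13}$$
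Brownian skeletons can thus be kept bounded in mean as $y\to0$ only when $\delta=3$. This is the dimension of the conditioned diffusions in Jenkins (2013, §5.1), for which he expected the two candidates to perform alike.

## 6. Applications

### 6.1. Starting from the boundary

Jenkins (2013, §7) proposes weakening (B\*) to a condition (B\*\*), which asks only that the potential stay finite at zero. If the path starts at the boundary, an upper bound near zero is indispensable. Definition 1(b) still makes sense in this case, since it involves only intervals inside $(0,T)$.

**Corollary 7.** *Let zero be an entrance boundary of the target, and let $Y_0=0$. If $\limsup_{x\to0}\phi(x)=\infty$, there is no layered skeleton. If $\phi$ is bounded near zero and (1) holds for bridges from zero, then $S^*$ is a layered skeleton.*

*Proof.* The proof of (8) remains valid for $a>0$. In the first case, for each $b>0$,
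$$D(a,b)\ge\int_{b/2}^b\Big(\max_{[a,b]}f-f_t\Big)dt\longrightarrow\infty\qquad\text{as }a\to0.$$
A layered skeleton would therefore meet $(0,b)$ for every rational $b$, and so be infinite. In the second case $f$ is bounded on $(0,T]$. The construction of $S^*$ and the proof that it is layered then go through with suprema in place of maxima. ∎

### 6.2. A population growth model

The conditioned growth model of Jenkins (2013, §5.2) satisfies (10) with $\nu=1$. For a Brownian candidate $\kappa=\sqrt3/2$, and (13) gives
$$G(1)=e^\kappa\sqrt{\pi/\kappa}\,\operatorname{erfc}(\sqrt\kappa)\approx0.852,\qquad G(-1)=\tfrac23\big(1-2\kappa+2\kappa^2G(1)\big)\approx0.364.$$
Hence $c\approx1.613$, which gives the bounds quoted in the Introduction. Since $\phi(x)\sim3/(8x^2)$ at zero, there is no plain Brownian skeleton. For a population started from zero there is no layered one either.

The behaviour of EA2 on this model has a separate explanation.

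**Proposition 8.** *If the target has dimension $3<\delta\le4$, the skeleton returned by EA2, with Brownian candidates conditioned to stay positive, has infinite mean for every $y>0$.*

*Proof.* Let $m=\min_{[0,T]}Y$. Given the accepted path, the Poisson points of EA2 have intensity $\sup_{x\ge m}\phi(x)-f_t$. Their expected number is therefore at least
$$D(0,T)\ge\tfrac12\kappa^2\big(Tm^{-2}-C_T\big)-\eta T.$$
By (3) and the density bounds in Step 4 above, $\mathbb E\,C_T<\infty$.

The $h$-transform by $x^{-2\nu}$ turns the Bessel process of index $\nu$ into that of index $-\nu$, which reaches zero before time $T/2$ with positive probability. So for $\varepsilon<y$,
$$\mathbb B_y^\nu(H_\varepsilon<T/2)\ge(\varepsilon/y)^{2\nu}\,\mathbb B_y^{-\nu}(H_0<T/2).$$
Applying (4) at time $H_\varepsilon\wedge T/2$, and using (10), shows that $\Pr(m\le\varepsilon)$ is at least a positive constant times $\varepsilon^{2\nu}$ for the target bridge. Since $\nu\le1$, we get $\mathbb E\,m^{-2}=\infty$. ∎

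The average numbers of points reported for EA2 in Table 1(b) of Jenkins (2013) are thus sample means of variables with no finite expectation, even in the rows where they are small.

## 7. Discussion

I have determined the least expected size of a plain skeleton exactly, and that of a layered skeleton to within a factor of two. Among Brownian and Bessel candidates, the matching dimension chosen by Jenkins (2013) is the only one for which the expected size can stay bounded as the starting point approaches the boundary. Three questions remain.

First, I do not know whether the factor two in Theorem 5 can be reduced, or what the exact constant in Theorem 6 is. The proof uses (8) one interval at a time, and the joint law of several gaps may give more.

Second, the results concern the size of the output. The lower bounds also bound the running time of any algorithm that returns a skeleton, but the upper bounds take no account of rejected proposals. It would be useful to generate $S^*$ in time proportional to its size.

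Third, Definition 1 lets a skeleton record extrema but not, for example, local times or curved envelopes, and it uses one candidate throughout. The argument of Lemma 3 applies to other recorded statistics once the conditional essential supremum of $\int_If$ is known. Which statistics, simple enough to condition on in practice, would remove the logarithm?
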